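# Technical Note

Claude

*Autonomous unpublished manuscript*

# Q-Learning without a Horizon: the Worst-Case Rate is $n^{-1/4}$

**Abstract.** The convergence proof for Q-learning (Watkins & Dayan, 1992) needs a horizon, supplied by discounting or by certain absorption. This paper determines how fast the algorithm learns to act when there is none. Consider a finite, weakly communicating process with rewards in $[0,1]$, $d$ state-action pairs and hitting times at most $D$. Let the Q values start at zero and be updated once in each sweep through the pairs, in any order. We show that, with stepwise constant learning rates of order $n^{-1/2}$, the greedy policy after $n$ sweeps loses $O(Dn^{-1/4}\log^{5/2}(2dn/\delta))$ reward per step, with probability $1-\delta$. The bound is uniform over discount factors $0<\gamma\le1$. For $\gamma=1$, the best earlier bound of this kind was of order $n^{-1/6}$.

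We also show that the new rate is optimal up to logarithms. For synchronous updates with $\gamma=1$ and $D\ge4$, every deterministic sequence of learning rates has worst-case loss at least of order $Dn^{-1/4}$ for infinitely many $n$.

**Keywords.** Q-learning, action-replay process, average reward, nonexpansive stochastic approximation

## 1. Introduction

Q-learning (Watkins, 1989) keeps one number for each state and action, and moves it towards a sampled estimate of what that action is worth. Watkins and Dayan (1992) observed that these numbers are the exact optimal values of an *action-replay process* (ARP) assembled from the agent's experience. They proved convergence by comparing the ARP with the real process over a fixed number of steps, and neglecting what happens later. This requires a horizon. The sharp finite-sample bounds for the values also depend on it, growing as $(1-\gamma)^{-4}$ (Li et al., 2024).

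The agent's purpose, however, is to act well, and one can ask how quickly it does so when the horizon is very long or absent. For $\gamma=1$, synchronous Q-learning has the same greedy policies as the RVI Q-learning of Abounadi, Bertsekas and Borkar (2001).¹ It is a noisy averaged iteration of a nonexpansive map. Without noise, the residual of such an iteration decays as $(\sum\alpha_n(1-\alpha_n))^{-1/2}$, where the $\alpha_n$ are the learning rates (Baillon & Bruck, 1996; Cominetti, Soto & Vaisman, 2014). Bravo and Cominetti (2024) treated noise as a perturbation. They obtained $n^{-1/6}$ for noise of bounded variance, and nearly $n^{-1/10}$ for RVI Q-learning.

Kar et al. (2026b) improved the latter rate to $n^{-1/6}$, for all weakly communicating processes and with only logarithmic dependence on their size. They showed that it is tight for their learning rates, and left open whether any schedule does better. Faster rates are known for a fixed process or under further structure (Kar et al., 2026a; Chen et al., 2026), and for other algorithms (Zurek & Chen, 2026).

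This paper answers the question: the best exponent is $1/4$. The proof compares the ARP with itself at neighbouring depths, and shows that each Q value is almost a convex function of time. Section 2 states the results, section 3 explains and assembles the proof, and section 4 gives an extension and the remaining questions. The lemmas are proved in the appendix.

## 2. The task for Q-learning without a horizon

There are finitely many states, each with finitely many actions, making $d$ pairs $z=(x,a)$. In an *episode* the agent picks a pair, in any manner depending on the past, and observes a reward $r\in[0,1]$ and a state $y$. Given the past, the joint law of $(r,y)$ depends only on the pair. For a table $q\in\mathbb R^d$ and $0<\gamma\le1$, put

$$V_q(x)=\max_a q(x,a),\qquad \mathcal Tq(z)=\mathbb E[\,r+\gamma V_q(y)\mid z\,].$$

We write $\|q\|$ for the maximum norm, $\operatorname{sp}(q)=\max q-\min q$, and $\operatorname{res}(q)=\operatorname{sp}(\mathcal Tq-q)$. Inequalities between tables hold entrywise, and scalars stand for constant tables. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

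The *loss* of a policy $\pi$ is the reward it forgoes per step:

$$\Delta(\pi)=\begin{cases}(1-\gamma)\max_x\,[V^*(x)-V^\pi(x)]&\text{if }\gamma<1,\\ \max_x\,[g^*(x)-g^\pi(x)]&\text{if }\gamma=1.\end{cases}$$

Here $V^\pi$ is the discounted value, $g^\pi$ is the long-run average reward, and stars denote optima. Always $\Delta(\pi)\le1$.

Following Kar et al. (2026b), say that the process has *hitting times at most* $D\ge1$ if there is a nonempty set $X_0$ of states, closed under all actions, such that:

- every stationary deterministic policy reaches $X_0$ from every state in expected time at most $D$;
- for distinct $x,y\in X_0$, some such policy goes from $x$ to $y$ in expected time at most $D$.

Such a $D$ exists exactly when the process is weakly communicating. There are then a table $h$ and a scalar $g$ with $\mathcal Th=h+g$. For $\gamma<1$ take $h=Q^*$ and $g=0$. For $\gamma=1$ this is the average-reward optimality equation (Puterman, 1994), and $g=g^*$.

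As in the original theorem, every pair must almost surely be tried infinitely often. Divide the episodes into *sweeps*, each ending as soon as every pair has been tried in it. The table starts at $Q_0=0$. At the first trial of $z$ in sweep $n$, the agent performs the usual update

$$Q(z)\leftarrow(1-\alpha_n)Q(z)+\alpha_n[\,r+\gamma V_Q(y)\,].\tag{1}$$

Further trials of $z$ in that sweep receive learning rate zero. We call this the *sequential* version. In the *synchronous* version, all targets in a sweep are computed from the table as it stood when the sweep began. In either version, $Q_n$ is the table after sweep $n$, and $\pi_n$ is any policy greedy for it.

### Theorem 1

Let $\frac12\le\beta<1$, and let $\alpha_n=2^{-\beta i}$ for $2^{i-1}\le n<2^i$. Take either version of the algorithm, any $0<\gamma\le1$, and any process with hitting times at most $D$. For each $n\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,

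$$\Delta(\pi_n)\le C\,D\,\log^{5/2}(2dn/\delta)\;n^{-(1-\beta)/2}.$$

The choice $\beta=\frac12$ gives $n^{-1/4}$. Every $\beta>\frac12$ satisfies the learning-rate conditions of Watkins and Dayan. The rates use no knowledge of $\gamma$, $D$, $d$, $\delta$ or the stopping time.

### Theorem 2

Take the synchronous version with $\gamma=1$. Let $D\ge4$, and let $\alpha_1,\alpha_2,\ldots\in(0,1]$ be any deterministic sequence. For infinitely many $n$ there is a process with hitting times at most $D$ and at most $C(D+n^{1/4})$ pairs² on which, with probability at least $3/32$, every greedy policy has

$$\Delta(\pi_n)\ge c\,D\,n^{-1/4}.$$

## 3. The proof of the rate

Write the first outcome $(r_t(z),y_t(z))$ of every pair in sweep $t$ on a single card. The cards are independent and identically distributed, and each is independent of the earlier sweeps. Indeed, they could be drawn in advance and their entries revealed when needed, without changing the law of the episodes.

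In the ARP, a player works down this deck. At each card a coin with bias $\alpha_t$ decides whether the player's current pair is replayed from that card. The synchronous $Q_n$ is the optimal value of this game with $n$ cards.

The player knows the cards, and can profit from their sampling errors at every step. Without a horizon these profits accumulate, so the values of the ARP need not be close to real ones. However, the loss is controlled by the residual, which is essentially the *slope* of $Q_n$ as a function of $\sum\alpha_n$. We bound this slope directly.

The main lemmas concern a constant rate $0<\alpha\le\frac14$ and a more general kind of card. Let $T_t:\mathbb R^d\to\mathbb R^d$ be identically distributed random maps, adapted to a filtration, with each $T_t$ independent of the past. Put $Tq=\mathbb E\,T_tq$ and $\rho(q)=Tq-q$. Assume, for some $K>0$:

- **(H1)** $T_t$ is monotone, has convex entries, and commutes with the addition of constants.
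- **(H2)** $\operatorname{sp}(T_tq)\le K$ and $\|T_tq-Tq\|\le K$ for all $q$.
- **(H3)** $T$ has a fixed point.

Let $F_t(q)=(1-\alpha)q+\alpha T_tq$. A *run* is an adapted sequence of tables, with $Q_0$ given and all $\operatorname{sp}(Q_t)\le K$, such that

$$Q_t=F_t(Q_{t-1})+e_t,\qquad \sum_{t=s+1}^{s+k}\|e_t\|\le K\alpha\sqrt k\quad\text{for all }s,k.\tag{2}$$

The errors $e_t$ will account for sequential updating. A run is *exact* if they vanish. Fix an integer $N\ge1$, $\delta\in(0,1)$ and $\Lambda\ge\log(2dN/(\alpha\delta))$. The natural size of the noise is

$$\nu=K\sqrt{\alpha\Lambda}.$$

### 3.1. Lemmas

The lemmas are described here in outline. Their exact statements and proofs are in the appendix.

#### Lemma A

The value of the ARP is almost convex in the bias of the coin.

If the bias changes to $(1+\theta)\alpha$ or $(1-\theta)\alpha$, the player may keep the old strategy. The two first-order effects cancel, apart from a small noise term.

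#### Lemma B

Lemma B turns this property of the coin into a bound on the residual.

**B.1.** Exponentially averaged noise has size $\nu$, and $k$ cards produce fluctuations of size $\nu\sqrt{\alpha k}$.

**B.2.** A run is almost convex in time. If $\ell=\alpha j$, $L=\alpha k$, and $\Gamma$ bounds $\|\rho\|$ over the $k$ steps before $t$, then

$$Q_{t+j}+Q_{t-j}-2Q_t\ge-4\Gamma\ell^2/\sqrt L-C\nu\sqrt L.\tag{3}$$

Lowering the bias is no better than removing random cards. Raising it is hardly better than inserting fresh ones. In law, the altered deck is simply a shorter or longer deck.

**B.3.** The slope of a run over a long interval is small.

**B.4.** With probability at least $1-\delta$, for every $t\le N$ and every table $p$,

$$\|\rho(Q_t)\|\le C_0\left(\|\rho(p)\|+\frac{\Lambda\|Q_0-p\|}{\sqrt{1+\alpha t}}+K\Lambda^{5/2}\sqrt\alpha\right),\tag{4}$$

where $C_0\ge1$ is an absolute constant.

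By (3), the bound on the slope grows only slightly when the interval is halved. Logarithmically many halvings lead from B.3 to the residual.

#### Lemma C

If $\pi$ is greedy for $q$, then $\Delta(\pi)\le\operatorname{res}(q)$. If hitting times are at most $D$, then $\operatorname{sp}(q)\le7D(1+\operatorname{res}(q))$.

#### Lemma D

If the learning rates are too small, a wave in the Q values survives on a long cycle. If they are too large, the value of a gamble fluctuates. Either effect can make an inferior self-loop look best.

### 3.2. The theorems

**One stretch of sweeps.** Consider $N\le\alpha^{-2}$ consecutive sweeps with the same rate $\alpha$. Condition on the past, renumber so that the stretch starts from $Q_0$, and put

$$R_0=\operatorname{res}(Q_0),\qquad K=56C_0D(1+R_0).$$

Suppose that

$$56C_0D\Lambda^{5/2}\sqrt\alpha\le1.\tag{5}$$

In particular, $\alpha\le\frac18$. Fix a pair $z_0$ and define, for the analysis only,

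$$T_tq(z)=r_t(z)+\gamma\max\{V_q(y_t(z)),\ \max q-K+1\}+(1-\gamma)[q(z_0)-h(z_0)]-g.$$

These maps satisfy (H1) and (H2). The floor $\max q-K+1$ has no effect when $\operatorname{sp}(q)\le K-1$. Lemma C gives $\operatorname{sp}(h)\le7D$, so $Th=h$ and (H3) holds.

When $\operatorname{sp}(q)\le K-1$, the table $F_t(q)$ differs from the synchronous update of $q$ by a constant. Moreover,

$$\|\rho(q)\|\le\operatorname{res}(q)\le2\|\rho(q)\|,$$

because $\operatorname{sp}(\rho(q))=\operatorname{res}(q)$ and $\min\rho(q)\le0\le\max\rho(q)$, as shown in the appendix.

By Lemma C, $\operatorname{sp}(Q_0)\le K/2$. Let $t_*$ be the first $t\le N$ with $\operatorname{sp}(Q_t)>K/2$, or $N$ if there is none. In a sweep $t\le t_*$, let $\zeta$ be the largest change in an entry. The algorithm preserves $0\le(1-\gamma)Q\le1$, so (1) gives

$$\zeta\le\alpha(1+K/2+\zeta),\qquad\text{and hence}\qquad\zeta\le\alpha K.$$

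Thus $\operatorname{sp}(Q_t)\le3K/4\le K-1$, and the sequential update differs from the synchronous one by at most $\alpha^2K$.

After adding suitable constants to the tables, we therefore have $Q_t=F_t(Q_{t-1})+e_t$ with $\|e_t\|\le\alpha^2K$ for $t\le t_*$. Continue beyond $t_*$ with $e_t=0$. The result is a run, since $\alpha^2\min(k,N)\le\alpha\sqrt k$.

On the event of B.4, apply (4) with $p=Q_0$. With Lemma C and (5), it gives

$$\operatorname{sp}(Q_{t_*})\le7D(1+2C_0R_0)+14C_0DK\Lambda^{5/2}\sqrt\alpha\le K/2.$$

So $t_*=N$. Some translate of $h$ lies within $K$ of $Q_0$. Taking $p$ to be first $Q_0$ and then this translate, we obtain, with probability at least $1-\delta$,

$$\operatorname{res}(Q_N)\le2C_0\big(R_0+K\Lambda^{5/2}\sqrt\alpha\big),\tag{6}$$

$$\operatorname{res}(Q_N)\le2C_0K\big(\Lambda/\sqrt{\alpha N}+\Lambda^{5/2}\sqrt\alpha\big).\tag{7}$$

**Proof of Theorem 1.** Let $2^{i-1}\le n<2^i$, and put

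$$\Lambda=4\log(2dn/\delta),\qquad\epsilon=C_1D\Lambda^{5/2}n^{-(1-\beta)/2},$$

with $C_1$ a sufficiently large absolute constant. Since $\Delta\le1$, we may assume $\epsilon\le\frac12$. Then $n$ is large, and (5) holds for the rates of the current and preceding blocks.

Cut the preceding block, which has $2^{i-2}$ sweeps, into $2i$ stretches of length at least $cn/i$. Let the current block up to sweep $n$ be one further stretch. Each stretch has $\alpha^2N\le1$, because $\beta\ge\frac12$. Our $\Lambda$ is large enough to give each of them failure probability $\delta/(2i+1)$.

By (7), each of the first $2i$ stretches takes a residual $R$ to at most $\epsilon(1+R)$. A sweep raises the largest entry of the table by at most $\alpha/(1-\alpha)<3$, so the residual before these stretches is at most $7n$. After them it is at most

$$2\epsilon+7n\,2^{-2i}\le3\epsilon.$$

Applying (6) to the last stretch gives $\operatorname{res}(Q_n)\le C\epsilon$. Lemma C completes the proof. ∎

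**Proof of Theorem 2.** Put $\tau_n=\sum_{t\le n}\alpha_t$. If $\tau_n\le\sqrt n$ infinitely often, apply Lemma D.2 with $\bar\tau=\sqrt n$.

Otherwise $\tau_n>\sqrt n$ for all large $n$. Define

$$W_n=\{1\le t\le n:\ \tau_n-\tau_t\le\tfrac13\}.$$

Suppose that $|W_n|>\sqrt n$ for all large $n$. Then $\tau_n\le\tau_{n'}+\frac13$, where $n'=n-\lfloor\sqrt n\rfloor$. Also $\sqrt n-\sqrt{n'}\ge\frac25$ for large $n$. By induction, $\tau_n-\frac56\sqrt n$ is bounded above, which is a contradiction. Hence $|W_n|\le\sqrt n$ infinitely often, and Lemma D.3 applies. ∎

## 4. Discussion and conclusions

Inequality (4) explains the change of exponent. If the noise is treated as an arbitrary perturbation, its contribution to the residual is of order $\sqrt\alpha\sqrt{\alpha n}$. Balancing this against $1/\sqrt{\alpha n}$ gives $n^{-1/6}$. In (4) the noise contributes only $\sqrt\alpha$, up to logarithms, and the balance gives $n^{-1/4}$. The saving uses two facts: the maximum is convex, and the cards are exchangeable.

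For $\gamma=1$, Lemma D.2 also shows that the exponent in Theorem 1 is sharp for each $\beta$. Throughout this range of learning rates, the worst stochastic process is therefore harder than the worst deterministic one by only a logarithmic factor.

The hitting-time assumption can be dropped at some cost in the rate. Suppose only that $\mathcal Th=h+g$ has a solution with $\operatorname{sp}(h)\le B$, where $B\ge1$. Run the synchronous version for a prescribed number $n$ of sweeps, with $\alpha=n^{-3/5}$. Then, with probability at least $1-\delta$,

$$\Delta(\pi_n)\le CB\log^3(2dn/\delta)\,n^{-1/5}.$$

To see this, assume $\alpha\le\frac14$, since otherwise the claim is trivial. Translate $h$ so that $\|h\|\le B$, adjusting $g$ if necessary. Inequality (11) of the appendix holds for the maps without a floor, and their noise at $p=h$ is at most $2B$. By B.1, with probability $1-\delta/2$ all spans stay below $K-1$, for $K=CB\sqrt\Lambda\,n^{1/10}$. On this event the floor has no effect, and (4) with $p=h$ gives the claim. We do not claim that this exponent is optimal.

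Several questions remain. Theorem 2 concerns one sequence of rates used for all $n$, and does not exclude a faster schedule designed for a single stopping time. Theorem 1 allows any exploration, including a single trajectory, but uses only one sample per pair in each sweep. Finally, the backups of two-player games are not convex, so the proof does not cover them.

## Notes

1. Subtracting a common scalar from all targets in a synchronous sweep changes every later table only by a constant.
2. Action sets may depend on the state. If a common action set is wanted, pad the examples with copies of deterministic actions. The number of pairs remains polynomial in $D$ and $n$.

## Appendix

### The action-replay process

For the synchronous version, a position consists of a pair $z$ and a level $t\ge0$. At level zero the player receives $Q_0(z)$ and stops. At level $t>0$ a coin shows heads with probability $\alpha_t$. On tails the player moves to $(z,t-1)$. On heads the player receives $r_t(z)$, chooses an action at $y_t(z)$, and continues at level $t-1$ with discount $\gamma$.

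The dynamic programming equation of this game is (1), so its optimal value is $Q_t(z)$. This is Lemma A of Watkins and Dayan (1992), in the form for many simultaneous updates described in their section 4.

### Conventions for Lemmas A and B

Assume (H1)–(H3). By (H1), the maps $T_t$, $T$ and $F_t$ are nonexpansive. Hence $\rho$ and $\rho_t(q)=T_tq-q$ are 2-Lipschitz.

Let $Th=h$. Then $\rho(q)\le0$ at an entry maximizing $q-h$, and $\rho(q)\ge0$ at an entry minimizing it. Consequently $\|\rho(q)\|\le\operatorname{sp}(\rho(q))\le2K$ whenever $\operatorname{sp}(q)\le K$. Convex combinations of $q$, $T_tq$ and $Tq$ preserve this bound on the span.

For an adapted sequence of tables $q_t$, define its *averaged noise* by

$$U_0=0,\qquad U_t=(1-\alpha)U_{t-1}+\alpha\xi_t,\qquad \xi_t=T_tq_{t-1}-Tq_{t-1}.$$

This device is standard (Tsitsiklis, 1994; Bravo & Cominetti, 2024). Note that $\|U_t\|\le K$ and

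$$\alpha\xi_t=U_t-U_{t-1}+\alpha U_{t-1}.\tag{8}$$

Put $M=\lceil N/\alpha^2\rceil$. An estimate containing $C$ holds *with overwhelming probability* if, for any fixed $A$, a choice of $C$ depending only on $A$ makes its failure probability at most $e^{-A\Lambda}$. We have $\Lambda\ge2$, and each of $d$, $M$ and $1/\delta$ is at most $e^{2\Lambda}$. We may therefore take union bounds over any fixed polynomial number, in $d$ and $M$, of such estimates, and retain probability $1-\delta$.

### Lemma A: Near convexity in the bias of the coin

Let $Q_t$ be a run, $0<\theta\le\frac12$, and $L=\alpha k\ge1$. Put $\alpha^\pm=(1\pm\theta)\alpha$, and define

$$Y_0^\pm=Q_0,\qquad Y_t^\pm=Y_{t-1}^\pm+\alpha^\pm\rho_t(Y_{t-1}^\pm).$$

Let $\Gamma=\max_{t<k}\|\rho(Q_t)\|$. Let $\bar U=\max_{t\le k}\|U_t\|$, for the averaged noise of the run. Then, for every deck,

$$Y_k^++Y_k^--2Q_k\ge-4\Gamma\theta^2L^{3/2}-10\theta L\bar U-2K\alpha\sqrt k.$$

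*Proof*

Let the rows of $P_t$ be subgradients of the entries of $T_t$ at $Q_{t-1}$. They are nonnegative by monotonicity, and sum to one because $T_t$ commutes with constants. In the ARP, $P_t$ replays card $t$ and then makes the old greedy choice.

The matrices $B_t^\pm=(1-\alpha^\pm)I+\alpha^\pm P_t$ are stochastic, and convexity gives

$$Y_t^\pm-Q_t\ge B_t^\pm(Y_{t-1}^\pm-Q_{t-1})\pm\theta\alpha\rho_t(Q_{t-1})-e_t.$$

Put $G_t^\pm=B_k^\pm\cdots B_{t+1}^\pm$, with $G_k^\pm=I$. Iterating and using (2),

$$Y_k^\pm-Q_k\ge\pm\theta\sum_{t=1}^kG_t^\pm\big[\alpha\rho(Q_{t-1})+\alpha\xi_t\big]-K\alpha\sqrt k.\tag{9}$$

In the operator norm induced by the maximum norm, $\|G_t^\pm-G_{t+1}^\pm\|\le2\alpha^\pm\le3\alpha$. By (8) and summation by parts,

$$\Big\|\sum_tG_t^\pm\alpha\xi_t\Big\|\le(1+3L+L)\bar U\le5L\bar U.$$

Next, $G_t^\pm$ is the expectation of the stochastic matrix $P_k^{c_k}\cdots P_{t+1}^{c_{t+1}}$ over independent coins $c_s\in\{0,1\}$ with bias $\alpha^\pm$. The relative entropy of one such coin with respect to a coin of bias $\alpha$ is at most their $\chi^2$ divergence, $\theta^2\alpha/(1-\alpha)\le2\theta^2\alpha$. By Pinsker's inequality, each law of $k$ coins is within $2\theta\sqrt L$, in $\ell_1$, of the law with bias $\alpha$. Therefore

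$$\|G_t^+-G_t^-\|\le4\theta\sqrt L.$$

Adding the two inequalities (9) proves the lemma. ∎

### Lemma B

#### B.1 The size of the noise

(i) For any adapted sequence and any $t$, $\mathbb E\|U_t\|\le C\nu$, and $\|U_t\|\le C\nu$ with overwhelming probability.

(ii) Apply $k$ cards to a fixed table, with a fixed rate at most $3\alpha/2$, possibly interleaved with deterministic nonexpansive maps. With overwhelming probability, the result is within $C\nu\sqrt{\alpha k}$ of its mean.

*Proof*

Each entry of $U_t=\sum_s\alpha(1-\alpha)^{t-s}\xi_s$ is a sum of martingale differences whose squared bounds total at most $\alpha K^2$. The Azuma–Hoeffding inequality and a union bound over entries give (i).

In (ii), replacing one card changes the table at that step by at most $3\alpha K$, and later steps cannot increase the difference. The same inequality, applied to the Doob martingale of each entry, gives deviations of at most $C\alpha K\sqrt{k\Lambda}$. ∎

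#### B.2 Near convexity in time

Let $Q$ be a run. Fix integers with $1\le j\le k/2$ and $k\le t\le3M$. Suppose that $L=\alpha k\ge1$ and $\ell=\alpha j\le\sqrt L$. Then (3) holds with overwhelming probability, where

$$\Gamma=\max_{t-k\le s<t}\|\rho(Q_s)\|.$$

*Proof*

Condition on the past at time $t-k$, and renumber so that $t=k$. Put $\theta=j/k=\ell/L$. Let $Y_s$ be the exact run from $Q_0$, and $\mu_s=\mathbb EY_s$. Then

$$\|Q_s-Y_s\|\le K\alpha\sqrt s,\qquad\|\mu_{s+1}-\mu_s\|\le2K\alpha.$$

By B.1, $Q_{k\pm j}$ is within $C\nu\sqrt L$ of $\mu_{k\pm j}$, and $\bar U\le C\nu$. In view of Lemma A, it suffices to prove

$$Y_k^\pm\le\mu_{k\pm j}+C\nu\sqrt L.\tag{10}$$

Below, $J$ is binomial with parameters $k$ and $\theta$. Since $\mathbb E|J-j|\le\sqrt j$,

$$\|\mathbb E\mu_{k\pm J}-\mu_{k\pm j}\|\le2K\alpha\sqrt j\le2\nu\sqrt L.$$

*Removing cards.* Skip each of the $k$ cards independently with probability $\theta$, and apply the others with rate $\alpha$. The final table has mean $\mathbb E\mu_{k-J}$.

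Now hold the cards fixed. Averaged over its own skip, step $s$ is the map $q\mapsto q+\alpha^-\rho_s(q)$, which is monotone and convex. By Jensen's inequality and induction, the final table, averaged over all skips, is at least $Y_k^-$. Thus $\mathbb EY_k^-\le\mathbb E\mu_{k-J}$, and B.1(ii) gives (10) for the minus sign.

*Inserting cards.* Before each card, independently with probability $\theta$, apply a fresh card with rate $\alpha$. The final table has mean $\mathbb E\mu_{k+J}$.

Averaged over the decision and the fresh card, an insertion is the monotone convex map $q\mapsto q+\theta\alpha\rho(q)$. Define

$$\Phi_s(q)=F_s(q+\theta\alpha\rho(q)),\qquad Z_0=Q_0,\qquad Z_s=\Phi_s(Z_{s-1}).$$

The same Jensen argument gives $\mathbb EZ_k\le\mathbb E\mu_{k+J}$. By B.1(ii), $Z_k\le\mu_{k+j}+C\nu\sqrt L$.

It remains to compare $Z_k$ with $Y_k^+$. Let $U_s^+$ be the averaged noise of $Y^+$, and $u=\max_{s\le k}\|U_s^+\|$. Write $q=Y_{s-1}^+$ and $q'=q-\theta U_{s-1}^+$. Direct substitution gives

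$$\begin{aligned}Y_s^+-\theta U_s^+-\Phi_s(q')={}&\alpha\big[\rho_s(q)-\rho_s(q'+\theta\alpha\rho(q'))\big]\\&+\theta\alpha\big[\rho(q)-\rho(q')\big]+\theta\alpha U_{s-1}^+.\end{aligned}$$

Since $\|\rho(q')\|\le3K$, the right side has norm at most $\theta\alpha(4u+6\alpha K)$. The maps $\Phi_s$ are nonexpansive, so

$$\|Y_k^+-Z_k\|\le\theta u+\ell(4u+6\alpha K)\le C\nu\sqrt L,$$

by B.1(i) and $\ell\le\sqrt L$. This proves (10) for the plus sign. ∎

#### B.3 Slopes over long intervals

Let $Q$ be a run. With overwhelming probability, for all $s,j\ge0$ with $s+j\le3M$ and all tables $p$, writing $\ell=\alpha j$,

$$\|Q_{s+j}-Q_s\|\le2\|Q_0-p\|+\ell\|\rho(p)\|+C\nu\big(1+\ell+\sqrt{\alpha(s+j)}\big).$$

*Proof*

Let $Y$ be the exact run from $Q_0$, with means $\mu$. By (2) and B.1(ii), $\|Q_t-\mu_t\|\le C\nu\sqrt{\alpha t}$ for all $t\le3M$. This event does not involve $p$.

Applying cards $j+1,\ldots,j+s$ to $Y_j$ gives $Y_{s+j}$. Applying them to $Y_0$ gives a table distributed as $Y_s$. Hence

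$$\|\mu_{s+j}-\mu_s\|\le\mathbb E\|Y_j-Y_0\|.$$

Let $U_t$ be the averaged noise of the constant sequence $p$, and put $X_t=Y_t-p-U_t$. Then

$$X_t=(1-\alpha)X_{t-1}+\alpha(T_tY_{t-1}-T_tp)+\alpha\rho(p).$$

So $\|X_t\|\le\|X_{t-1}\|+\alpha\|U_{t-1}\|+\alpha\|\rho(p)\|$, and

$$\|Y_j-p\|\le\|Y_0-p\|+\ell\|\rho(p)\|+\|U_j\|+\alpha\sum_{t<j}\|U_t\|.\tag{11}$$

Take expectations and use B.1(i). ∎

#### B.4 The residual

For any run, with probability at least $1-\delta$, inequality (4) holds for all $t\le N$ and all $p$.

*Proof*

The passage from second differences to slopes is a one-sided form of the dyadic argument of Zygmund (1945).

Put $\eta=1/(32\Lambda)$. If $\alpha>\eta$, then $\nu\ge K/\sqrt{32}$, and (4) follows from $\|\rho(Q_t)\|\le2K$. So assume $\alpha\le\eta$.

Work on an event of probability at least $1-\delta$ on which B.2 holds for all admissible $(t,k,j)$ and B.3 holds. Require also that the averaged noise of the run, restarted at any time, stays below $C\nu$ up to time $3M$. The rest of the proof is deterministic.

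Fix $p$ and $t\le M$, and put

$$\tau=\alpha t,\qquad\Gamma=\max_{t/2\le s\le2t+1/\alpha}\|\rho(Q_s)\|,\qquad\epsilon=4\eta\Gamma+C\nu/\eta.$$

Define lags and slopes by

$$j_i=2^i\lceil\eta/\alpha\rceil,\qquad\ell_i=\alpha j_i,\qquad S_i(s)=(Q_{s+j_i}-Q_s)/\ell_i.$$

Thus $\eta\le\ell_0\le2\eta$. Let $m$ be the largest $i\ge0$ with $\ell_i\le\eta\sqrt\tau/2$, or zero if there is none. Then $m\le\Lambda$ and $\ell_m\ge\eta\sqrt{1+\tau}/5$.

*The shortest lag.* By (2) and (8), for $j\le j_0$,

$$\Big\|Q_{t+j}-Q_t-\alpha\sum_{s=t}^{t+j-1}\rho(Q_s)\Big\|\le C\nu.$$

In particular $\|Q_{t+j}-Q_t\|\le\ell_0\Gamma+C\nu$. As $\rho$ is 2-Lipschitz,

$$\|S_0(t)-\rho(Q_t)\|\le2\ell_0\Gamma+C\nu/\ell_0\le\epsilon.$$

*Doubling the lag.* Suppose $m\ge1$, so that $\tau\ge16$ and $j_m\le t/8$. For $i<m$, apply B.2 with $j=j_i$ and $k=\lceil\ell_i^2/(\eta^2\alpha)\rceil$. Then

$$1\le\ell_i^2/\eta^2\le L\le2\ell_i^2/\eta^2\le\tau/8,\qquad j/k\le\eta.$$

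So B.2 applies at every centre $s+j_i\in[7t/8,9t/8]$, and the residuals it involves are at most $\Gamma$. Dividing (3) by $\ell_i$ gives

$$S_i(s+j_i)-S_i(s)\ge-\epsilon.$$

Since $S_{i+1}(s)$ is the average of these two slopes,

$$S_i(s)\le S_{i+1}(s)+\epsilon/2,\qquad S_i(s+j_i)\ge S_{i+1}(s)-\epsilon/2.$$

Iterate the first inequality with the left endpoint fixed at $t$, and the second with the right endpoint fixed at $t+j_0$. This yields

$$S_m(t+j_0-j_m)-m\epsilon/2\ \le\ S_0(t)\ \le\ S_m(t)+m\epsilon/2,$$

which is also true when $m=0$.

*The longest lag.* By B.3, both of these slopes $S_m$ have norm at most

$$\|\rho(p)\|+\frac{10\|Q_0-p\|}{\eta\sqrt{1+\tau}}+\frac{C\nu}{\eta}.$$

*Removing $\Gamma$.* Define

$$\phi(t)=\|\rho(p)\|+\frac{\Lambda\|Q_0-p\|}{\sqrt{1+\alpha t}}+\Lambda^2\nu+\frac{Kt}{M}.$$

Since $4(m+1)\eta\le\frac14$, the three estimates combine to give

$$\|\rho(Q_t)\|\le C\phi(t)+\Gamma/4\qquad(t\le M).$$

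Let $R=\sup_{s\ge0}\|\rho(Q_s)\|/\phi(s)$, which is finite. For $t/2\le s\le2t+1/\alpha$ we have $\phi(s)\le2\phi(t)$, because $K/(\alpha M)\le\nu$. Thus $\Gamma\le2R\phi(t)$. For $t>M$ we simply have $\|\rho(Q_t)\|\le2K\le2\phi(t)$.

It follows that $R\le\max\{2,\ C+R/2\}$, so $R$ is bounded by an absolute constant. Finally, $Kt/M\le\nu$ for $t\le N$, which gives (4). ∎

### Lemma C: The residual controls the loss and the span

In any finite process, a policy $\pi$ greedy for $q$ has $\Delta(\pi)\le\operatorname{res}(q)$. If hitting times are at most $D$, then $\operatorname{sp}(q)\le7D(1+\operatorname{res}(q))$.

The first statement is classical (Puterman, 1994). The use of the residual and $D$ to control the size of the noise is due to Kar et al. (2026b).

*Proof*

Let $\lambda_-$ and $\lambda_+$ be the least and greatest entries of $\mathcal Tq-q$, and put $R=\lambda_+-\lambda_-$. The evaluation operator $\mathcal T_\pi$ agrees with $\mathcal T$ at $q$. By monotonicity,

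$$\mathcal T^kq\le q+\lambda_+\sum_{i<k}\gamma^i,\qquad\mathcal T_\pi^kq\ge q+\lambda_-\sum_{i<k}\gamma^i.$$

Let $k\to\infty$, dividing by $k$ if $\gamma=1$. This proves the first statement.

For the second, write $V=V_q$ and $PV(z)=\mathbb E[V(y)\mid z]$. If $\gamma=1$, then $\lambda_-\le g\le\lambda_+$ with $g\in[0,1]$, so $\|q-PV\|\le1+R$. If $\gamma<1$, add a constant to $q$ so that $\|\mathcal Tq-q\|\le R$. Inspection of the extreme entries gives $-R\le(1-\gamma)q\le1+R$. In both cases,

$$\|q-PV\|\le2(1+R).$$

Thus no action raises $V$ by more than $2(1+R)$ in expectation. Optional stopping shows that values at any two states of $X_0$ differ by at most $2D(1+R)$.

Under the greedy policy, the expected change of $V$ is at most $2(1+R)$ in absolute value. Stopping on reaching $X_0$ shows that every value is within $2D(1+R)$ of an average of values on $X_0$. Hence $\operatorname{sp}(V)\le6D(1+R)$, and

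$$\operatorname{sp}(q)\le1+\operatorname{sp}(V)+R\le7D(1+R).\qquad∎$$

### Lemma D

Here $\gamma=1$, updates are synchronous, and the rates $\alpha_t\in(0,1]$ are deterministic. Let $D\ge4$ and $b=\lfloor D/2\rfloor$. We subtract $\frac12$ from all rewards, which changes neither greedy policies nor losses.

Let $H_t$ be the number of heads on cards $1,\ldots,t$. This is the number of transitions made in the ARP from level $t$, whatever the player does. Put $\kappa_t=\mathbb E\min(H_t,b)$.

Both examples have a state $x^\circ$ with actions *go* and *stay*. The latter is a self-loop with reward $-\epsilon$. Both examples also have a loop of average reward zero. A policy that stays therefore loses at least $\epsilon$.

#### D.1 Making a process communicate

Suppose that every path of $i$ steps has total reward at most $\min(i,b)/4$, and that every such path avoiding *stay* has total reward at least $-\min(i,b)/4$.

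Give every state an action *exit*, leading through a common corridor of $b-1$ new states. At the last of these, the agent may move to any old state. Each of the $b$ steps has reward $-\frac12$.

Then hitting times are at most $D$, the Q values of all old pairs are unchanged, and $Q_t(x^\circ,\textit{exit})\le Q_t(x^\circ,\textit{go})$ for all $t$.

*Proof*

Any state can be reached from any other within $2b\le D$ steps. In the old process, the ARP shows that all Q values at level $t$ are at most $\kappa_t/4\le b/4$. All except that of *stay* are at least $-\kappa_t/4$.

Suppose the values of old states are unchanged below level $t$. Then the Q values of old pairs are unchanged at level $t$, and *exit* is worth at most

$$-\kappa_t/2+(b/4)\Pr(H_t\ge b)\le-\kappa_t/4.$$

It therefore changes no old state's value at level $t$, which completes the induction. ∎

#### D.2 Small learning rates

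If $\bar\tau\ge\max(\tau_n,b^2)$, there is a deterministic process with hitting times at most $D$ and at most $C(D+\sqrt{\bar\tau})$ pairs, on which every greedy policy has $\Delta(\pi_n)\ge cD/\sqrt{\bar\tau}$.

Kar et al. (2026b, Theorem 2.5) prove a bound of this type for $D=1$. The example below also supplies the factor $D$.

*Proof*

Let $m=\lceil2\pi\sqrt{1+\bar\tau}\,\rceil$ and $\omega=2\pi/m$, so that $b\omega\le1$. Put

$$f(x)=(b/8)\cos(\omega x+\varphi),\qquad\epsilon=b\omega/64.$$

Take a cycle of $m$ states, moving from $x$ to $x+1$ with reward $f(x)-f(x+1)$. Let *go* have the same reward and successor as state $0$. Rewards telescope along paths, so D.1 applies.

Write $H=H_n$. In the ARP, compare staying once and then going with going at once. This gives

$$Q_n(x^\circ,\textit{stay})-Q_n(x^\circ,\textit{go})\ge\Pr(H\ge1)\,\big(\mathbb E[f(H)-f(H-1)\mid H\ge1]-\epsilon\big).$$

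Now $\operatorname{Var}(H\mid H\ge1)\le\tau_n/(1-e^{-\tau_n})\le1+\tau_n$. Consequently,

$$\big|\mathbb E[e^{\mathrm i\omega H}\mid H\ge1]\big|\ge1-\omega^2(1+\tau_n)/2\ge\tfrac12.$$

Also $|1-e^{-\mathrm i\omega}|\ge\omega/2$. For a suitable phase $\varphi$, the conditional mean of $f(H)-f(H-1)$ is therefore at least $b\omega/32>\epsilon$. So *stay* is the only greedy action at $x^\circ$, and $\epsilon\ge cD/\sqrt{\bar\tau}$. ∎

#### D.3 Large learning rates

Suppose $\tau_n\to\infty$. For every sufficiently large $n$ with $|W_n|\le\sqrt n$, there is a process with hitting times at most $D$ and at most $CD$ pairs on which, with probability at least $3/32$, every greedy policy has $\Delta(\pi_n)\ge bn^{-1/4}/144$.

*Proof*

Put $\epsilon=bn^{-1/4}/144$. Let *go* have reward zero and lead, with equal probabilities, to one of two chains of $b$ steps. One chain pays $\frac14$ per step and the other pays $-\frac14$. Both end in a self-loop with reward zero. Then D.1 applies.

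The target for *go* on card $t$ is $\chi_t\kappa_{t-1}/4$, where the $\chi_t$ are independent fair signs. Let $w_t$ and $w_t'$ be the probabilities that the first and second heads, counting down from level $n$, fall on card $t$. The same comparison of strategies as in D.2 gives

$$Q_n(x^\circ,\textit{stay})-Q_n(x^\circ,\textit{go})\ge S-\epsilon,\qquad S=\tfrac14\sum_t(w_t'-w_t)\kappa_{t-1}\chi_t.$$

For $t\in W_n$,

$$w_t=\alpha_t\prod_{t<s\le n}(1-\alpha_s)\ge\tfrac23\alpha_t,\qquad w_t'=w_t\sum_{t<s\le n}\frac{\alpha_s}{1-\alpha_s}\le\tfrac12w_t.$$

Since $\tau_t\to\infty$, we have $\kappa_t\to b$. So, for large $n$, $\kappa_{t-1}\ge b/2$ throughout $W_n$. The rates in $W_n$ sum to more than $\frac13$, and Cauchy–Schwarz gives

$$\mathbb ES^2\ge\Big(\frac b{24}\Big)^2\sum_{t\in W_n}\alpha_t^2\ge\Big(\frac b{24}\Big)^2\frac1{9\sqrt n}=4\epsilon^2.$$

The sum $S$ is symmetric, and $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives $\Pr(S>\epsilon)\ge3/32$. On this event, *stay* is the only greedy action at $x^\circ$. ∎
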